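\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tD}{\tilde{D}_B}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\textbf{Characterizing the Logarithmic Bregman Functions\\ of a Location-Scale Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Taking logarithms of the three integrals in a Bregman divergence turns the density power divergence into the logarithmic density power divergence (LDPD). Ray, Pal, Kar and Basu showed that only power generators yield, in this way, a divergence between all densities. Consistent parametric estimation asks for less, namely a divergence on the model being fitted. In this paper we find all generators which yield a divergence on a given location-scale model with a bounded base density $f_0$. The answer depends on the complex zeros of $M(z)=\int f_0^{\,z}$. A generator other than a power exists at the tuning parameter $\alpha$ if and only if $M$ has a zero on the line $\re z=1+\alpha$, and every generator is $y^{1+\alpha}$ times an almost periodic function of $\log y$ whose frequencies are supplied by those zeros. Under mild regularity conditions, Fisher consistency alone leads to the same class. The normal model, the Student models and all univariate log-concave models therefore single out the LDPD. On the other hand, new divergences exist for some two-component normal mixtures, for some log-concave densities in every dimension above one, and, at a dense set of tuning parameters, for a generic base density.
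\end{abstract}

\section{Introduction}\label{sec1}

Many robust estimators are obtained by minimizing a divergence between the data and a parametric model. Two standard choices are the density power divergence (DPD) of \cite{BHHJ} and the logarithmic density power divergence (LDPD) of \cite{JHHB}, also known as the $\gamma$-divergence \cite{FE}. The DPD is the Bregman divergence of a power function. It consists of three integrals, and the LDPD results from replacing each of them by its logarithm.

Ray, Pal, Kar and Basu \cite{RPKB1} call a convex function a \textit{logarithmic Bregman function} (LBF) if this replacement again produces a divergence. They prove that, up to affine terms, the LBFs are the powers $Ky^{1+\alpha}$. Later work has kept the power and varied the outer function; see \cite{RPKB2} for the functional density power divergences and \cite{Kob} for the norm-based Bregman class. Powers are also forced by affine invariance within a class of composite scores \cite{KF14}, and by the converses of H\"older's inequality in \cite{Mat}, \cite{CL}. The last of these treats separately the case where the measures of sets lie in a geometric progression, which is a precedent for the log-periodic functions found below. All these characterizations assume an inequality on a nonparametric class of functions.

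A statistician who fits a normal model does not need such an inequality for consistency. The criterion only has to be minimized at the true density when that density is normal. The proof in \cite{RPKB1} tests the generator on uniform densities, and so it says nothing about this situation. We therefore ask which convex functions are LBFs \textit{for a given model}. To our knowledge this question has not been considered before.

We answer it for every class of bounded densities which is closed under changes of scale (Proposition~\ref{main}). For the location-scale model generated by $f_0$, the deciding object is Golomb's information generating function $\int f_0^{\,z}$ \cite{Gol} at complex $z$. This function is identically one for the standard uniform density, and the result of \cite{RPKB1} is that special case. We then show that Fisher consistency gives the same answer (Proposition~\ref{fisher}), treat models whose scale is bounded below (Proposition~\ref{halfline}), and identify large classes of models on each side of the criterion (Section~\ref{models}).

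Several ingredients are borrowed. Our first step applies the argument of \cite{RPKB1} to an average of the generator. The device of multiplying a density by a free constant, which links the DPD to the LDPD, appears in \cite{KF15}. The harmonic analysis consists of theorems of Loomis \cite{Loo} and Nyman \cite{Nym}, used much as Wiener's Tauberian theorem is used for bounded completeness of location families \cite{GS}. The function $\int f_0^{\,z}$ has been studied for real $z$ under convexity assumptions in \cite{FLM}, and the complex zeros of its quantum analogue are studied, for a different purpose, in \cite{RVJN}.

\section{Bregman Divergence on a Model}\label{sec2}

\subsection{The Usual and the Logarithmic Forms}

Let $\cL$ be the set of bounded probability densities on $\R^d$ with respect to Lebesgue measure. Functions which agree almost everywhere are identified. By a \textit{standard Bregman function} we mean a continuously differentiable, strictly convex $B:[0,\infty)\to[0,\infty)$ with $B(0)=B'(0)=0$. As explained in \cite{RPKB1}, the normalization at zero loses nothing, and $B$ will always denote such a function. For bounded, integrable, non-negative $h$ and $f$, put
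\[
X(h)=\int B(h),\qquad Y(f)=\int\big[fB'(f)-B(f)\big],\qquad Z(h,f)=\int B'(f)\,h .
\]
Since $0<B(y)<yB'(y)$ for $y>0$, these integrals are finite, and $X$ and $Y$ are positive on $\cL$. The Bregman divergence is
\begin{align}\label{breg}
D_B(h,f)=X(h)+Y(f)-Z(h,f).
\end{align}
It is non-negative and vanishes only for $h=f$, whether or not $h$ and $f$ integrate to one. Given positive indices $(\alpha_0,\alpha_1,\alpha_2)$, the logarithmic form of \cite{RPKB1} is
\begin{align}\label{logbreg}
\tD(g,f)=\alpha_0\log\frac{Y(f)}{\alpha_0}+\alpha_2\log\frac{X(g)}{\alpha_2}-\alpha_1\log\frac{Z(g,f)}{\alpha_1},\qquad g,f\in\cL,
\end{align}
with the value $+\infty$ when $Z(g,f)=0$. We say that the indices have \textit{exponent} $p>1$ if
\[
\alpha_0=(p-1)\alpha_2,\qquad \alpha_1=p\,\alpha_2,
\]
and we then write $q=p/(p-1)$. For such indices and $B(y)=Ky^p$, Equation~(\ref{logbreg}) gives a positive multiple of the LDPD with tuning parameter $\alpha=p-1$.

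\subsection{Logarithmic Bregman Functions for a Model}

A \textit{model} is a non-empty set $\cM\subseteq\cL$. We call $B$ an \textit{LBF for $\cM$}, with the given indices, if $\tD(g,f)\ge0$ for all $g,f\in\cM$, with equality exactly when $g=f$. The dilations of $g\in\cL$ are the densities
\[
g_t(x)=t\,g(t^{1/d}x),\qquad t>0,
\]
and $\cM$ is \textit{scale closed} if it contains all dilations of its members.

For $g\in\cL$ define
\[
M_g(z)=\int_{\{g>0\}}g^{\,z},\qquad \re z>1 .
\]
This function is holomorphic, and positive on the real axis. Its zeros, which are always understood to lie in $\re z>1$, are thus isolated and non-real. Put
\[
\Lambda_p(\cM)=\{\tau\in\R: M_g(p+i\tau)=0\ \text{for all } g\in\cM\}.
\]
We call $p>1$ \textit{exceptional} for $\cM$ if $\Lambda_p(\cM)\neq\emptyset$. A model has at most countably many exceptional exponents.

Replacing $g(x)$ by $|\det L|\,g(Lx+a)$ multiplies $M_g(z)$ by $|\det L|^{z-1}$ and does not move its zeros. Hence the scale, location-scale and affine models generated by one density $f_0$ have the same exceptional exponents, namely the real parts of the zeros of $M_{f_0}$.

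\subsection{Conditions for $\tD$ Being a Divergence on the Model}

For $g\in\cL$ consider the averaged generator
\[
A_g(t)=X(tg)=\int B(tg),\qquad t\ge0 .
\]
Its derivative $A_g'(t)=\int gB'(tg)$ is continuous, strictly increasing and zero at $t=0$. So $A_g$ is itself a standard Bregman function. A change of variables gives
\begin{align}\label{dil}
X(g_t)=\frac{A_g(t)}{t},\qquad Y(g_t)=A_g'(t)-\frac{A_g(t)}{t},\qquad Z(g_t,g_t)=A_g'(t).
\end{align}
The following identity takes the place of H\"older's inequality. It needs homogeneity of $X$ only along the ray through $g$.

\begin{lemma}\label{identity}
Let the indices have exponent $p$, let $g,f\in\cL$, and define $c>0$ by $(p-1)c^pX(g)=Y(f)$. If $X(cg)=c^pX(g)$, then
\[
\tD(g,f)=-\alpha_1\log\left(1-\frac{D_B(cg,f)}{qY(f)}\right).
\]
In particular $\tD(g,f)\ge0$, with equality if and only if $c=1$ and $f=g$.
\end{lemma}

\begin{proof}
Write $X,Y,Z$ for $X(g),Y(f),Z(g,f)$. Since $c^p\,pX=qY$, Equation~(\ref{logbreg}) becomes
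\begin{align}\label{holder}
\tD(g,f)=-\alpha_1\log\frac{Z}{(pX)^{1/p}(qY)^{1/q}}=-\alpha_1\log\frac{cZ}{qY}.
\end{align}
Also $D_B(cg,f)=c^pX+Y-cZ=qY-cZ$, which proves the identity. Equality means $f=cg$, and integrating this gives $c=1$.
\end{proof}

Recall that $b:\R\to\R$ is \textit{almost periodic} if it is a uniform limit of trigonometric polynomials. Such a function is determined by its coefficients $\hat b(\tau)=\lim_{T\to\infty}(2T)^{-1}\int_{-T}^Tb(u)e^{-i\tau u}du$, and its \textit{frequencies} are the $\tau$ with $\hat b(\tau)\ne0$. The \textit{spectrum} of a bounded function $w$ is the set of common zeros of the Fourier transforms of all $k\in L^1(\R)$ with $k*w=0$. Loomis' theorem \cite{Loo} states that a bounded, uniformly continuous function on $\R$ with at most countable spectrum is almost periodic. We can now give our main result.

\begin{proposition}\label{main}
Let $\cM$ be a scale closed model, $B$ a standard Bregman function and $\alpha_0,\alpha_1,\alpha_2>0$. The following are equivalent.
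\begin{enumerate}
\item[(a)] $B$ is an LBF for $\cM$.
\item[(b)] $\tD(g,g)=0$ for all $g\in\cM$.
\item[(c)] The indices have some exponent $p>1$, and $X(tg)=t^pX(g)$ for all $g\in\cM$ and $t>0$.
\item[(d)] $\tD(g,f)\ge0$ for all $g\in\cM$ and all $f\in\cL$, with equality exactly when $f=g$.
\item[(e)] The indices have some exponent $p>1$, and $B(y)=y^p\,b(\log y)$ for $y>0$, where $b$ is almost periodic with frequencies in $\{0\}\cup\Lambda_p(\cM)$.
\end{enumerate}
Moreover, for indices of exponent $p$, the model has an LBF other than $Ky^p$ if and only if $p$ is exceptional.
\end{proposition}

\begin{proof}
Clearly (d) implies (a), and (a) implies (b).

Assume (b). We apply the argument of \cite{RPKB1} to $A=A_g$, for $g\in\cM$, in place of $B$. Put $r(t)=A(t)/(tA'(t))\in(0,1)$, $\beta=\alpha_0+\alpha_2-\alpha_1$ and $C=\alpha_0^{\alpha_0}\alpha_2^{\alpha_2}\alpha_1^{-\alpha_1}$. By (\ref{dil}), the equation $\tD(g_t,g_t)=0$ reads
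\[
(1-r(t))^{\alpha_0}\,r(t)^{\alpha_2}=C\,A'(t)^{-\beta},\qquad t>0 .
\]
The left side is at most one. Letting $t\to0$ excludes $\beta>0$. If $\beta<0$, then $A'$ is bounded, so $A'(t)$ and $A(t)/t$ have the same finite positive limit as $t\to\infty$. The left side then tends to zero and the right side does not. Hence $\beta=0$, that is, the indices have exponent $p=\alpha_1/\alpha_2>1$. Now $C$ is the maximum of $(1-r)^{\alpha_0}r^{\alpha_2}$ on $[0,1]$, attained only at $r=1/p$. Therefore $tA'=pA$ and $A(t)=t^pA(1)$, which is (c).

Assume (c). Then Lemma~\ref{identity} applies to every $g\in\cM$ and $f\in\cL$. When $f=g$ we have $c=1$, because $Y(g)=(p-1)X(g)$ by (\ref{dil}). This proves (d), so (a)--(d) are equivalent.

To compare (c) and (e), put $b(u)=e^{-pu}B(e^u)$. Let $\nu_g$ be the image of the finite measure $g^p\,dx$ under the map $\log g$. Then
\begin{align}\label{conv}
e^{-ps}A_g(e^s)=\int b(s+u)\,\nu_g(du),\qquad \int e^{i\tau u}\,\nu_g(du)=M_g(p+i\tau).
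\end{align}
Suppose first that $b$ is almost periodic. The first integral in (\ref{conv}) is then almost periodic in $s$, with coefficients $\hat b(\tau)M_g(p+i\tau)$; this is clear for trigonometric polynomials and passes to uniform limits. So it is constant for every $g\in\cM$ if and only if all non-zero frequencies of $b$ lie in $\Lambda_p(\cM)$. Thus (e) implies (c), and for the converse it remains to show that (c) makes $b$ almost periodic.

Assume (c), fix $g\in\cM$, and choose $\delta>0$ such that $\{g\ge\delta\}$ has positive measure. As $B$ is non-negative and increasing,
\begin{align}\label{bound}
|\{g\ge\delta\}|\;B(\delta t)\le A_g(t).
\end{align}
The right side equals $t^pA_g(1)$, so $b$ is bounded. Convexity gives $0\le yB'(y)\le B(2y)$, so $b'(u)=e^{(1-p)u}B'(e^u)-pb(u)$ is bounded too. Hence $w=b-A_g(1)/M_g(p)$ is bounded and uniformly continuous, and $\int w(s+u)\,\nu_g(du)=0$ for all $s$. Let $\phi$ be the standard normal density and $k(v)=\int\phi(v+u)\,\nu_g(du)$. Then $k\in L^1(\R)$, $k*w=0$, and
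\[
\int k(v)e^{-i\tau v}\,dv=e^{-\tau^2/2}M_g(p+i\tau).
\]
This transform has at most countably many zeros. By Loomis' theorem $w$, and hence $b$, is almost periodic.

Finally, if $\Lambda_p(\cM)$ is empty, then (e) makes $b$ constant. If $\tau\in\Lambda_p(\cM)$, put $z=p+i\tau$ and
\begin{align}\label{exotic}
B(y)=y^p\big(1+\varepsilon\cos(\tau\log y)\big),\qquad 0<\varepsilon<\frac{p(p-1)}{|z(z-1)|}.
\end{align}
We have $B''(y)=y^{p-2}\big[p(p-1)+\varepsilon\re\big(z(z-1)y^{i\tau}\big)\big]>0$, and $B(y),B'(y)\to0$ as $y\to0$. So $B$ is a standard Bregman function which satisfies (e) and is not a power.
\end{proof}

By (d), a function such as (\ref{exotic}) identifies a true density from the model among all bounded competitors. The next result shows that the roles of the two arguments cannot be exchanged. It also shows that, on a location-scale model, a new generator gives a new divergence: every multiple of an LDPD has the invariance in (ii).

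\begin{proposition}\label{price}
Let $B$ be an LBF for a scale closed model $\cM$, with indices of exponent $p$. Then $B(y)=Ky^p$ under either of the following conditions.
\begin{enumerate}
\item[(i)] $\tD(g,f)\ge0$ for all $g\in\cL$ and $f\in\cM$.
\item[(ii)] $\cM$ is closed under translations, and $\tD(g_t,f_t)=\tD(g,f)$ for all $g,f\in\cM$ and $t>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases we show that, for each $f\in\cM$ and $0<c<1$,
\begin{align}\label{point}
B'(cf)=c^{p-1}B'(f)\quad\text{almost everywhere}.
\end{align}
This suffices. Using rational $c$ and continuity, the null set can be chosen independently of $c$. Then $B'(y)/y^{p-1}$ is constant on $(0,\|f\|_\infty)$, and dilation makes $\|f\|_\infty$ arbitrarily large.

(i) By the first equality in (\ref{holder}), which uses only the form of the indices,
\begin{align}\label{sub}
Z(h,f)\le(pX(h))^{1/p}(qY(f))^{1/q}
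\end{align}
for $h\in\cL$. This extends to bounded $h\ge0$ with $\int h=1-\delta\le1$. Indeed, let $h_n=h+(\delta/n)1_{E_n}\in\cL$, where $|E_n|=n$. Then $Z(h_n,f)\ge Z(h,f)$. For any $\eta>0$ the set $\{h>\eta\}$ has measure at most $1/\eta$, so
\[
0\le X(h_n)-X(h)\le B'(\eta+1/n)+\frac{B'(\|h\|_\infty+1)}{n\eta}.
\]
Letting $n\to\infty$ and then $\eta\to0$ gives $X(h_n)\to X(h)$, as required.

Now define $h$ by $B'(h)=c^{p-1}B'(f)$, so that $0\le h\le f$. By (\ref{sub}) and the inequality $uv\le u^p/p+v^q/q$,
\[
Y(h)=c^{p-1}Z(h,f)-X(h)\le c^pY(f).
\]
Also $X(cf)=c^pX(f)$ by Proposition~\ref{main}, and $Z(cf,h)=c^pZ(f,f)$. Thus $D_B(cf,h)\le c^pD_B(f,f)=0$. So $h=cf$, which is (\ref{point}).

(ii) By Proposition~\ref{main} and (\ref{dil}), $X(g_c)=c^{p-1}X(g)$ and $Y(f_c)=c^{p-1}Y(f)$. The invariance therefore gives $Z(g_c,f_c)=c^{p-1}Z(g,f)$. This says that the bounded function $w=B'(cf)-c^{p-1}B'(f)$ satisfies $\int wg=0$ for all $g\in\cM$. In particular $\int w(x)g_t(x-a)\,dx=0$ for all $a$ and $t$. As $t\to\infty$ these functions of $a$ converge to $w$ locally in $L^1$, so $w=0$.
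\end{proof}

\subsection{Conditions for Fisher Consistency}

The term $X(g)$ plays no part in estimation. One minimizes over $f\in\cM$ the criterion
\[
S_B(g,f)=\alpha_0\log Y(f)-\alpha_1\log Z(g,f),
\]
with $Z(g,f)$ replaced by the sample mean of $B'(f)$. We call $S_B$ \textit{Fisher consistent} on $\cM$ if $S_B(g,f)\ge S_B(g,g)$ for all $g,f\in\cM$. This does not involve the equation $\tD(g,g)=0$, on which both \cite{RPKB1} and the proof above rest, so it might be expected to admit more generators.

Call $B$ \textit{smooth} if it is twice continuously differentiable on $(0,\infty)$ and $yB''(y)$ is bounded near zero. The powers and the functions (\ref{exotic}) are smooth. Call $g\in\cL$ \textit{regular} if it is locally Lipschitz, tends to zero at infinity and satisfies $\int|x|\,|\nabla g(x)|\,dx<\infty$. Normal, Laplace, logistic and Student densities are regular, as are finite mixtures of them.

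\begin{lemma}\label{first}
Let $B$ be smooth, $g$ regular and $0<T\le\infty$. If $S_B$ is Fisher consistent on $\{g_t:0<t<T\}$, then $\alpha_1>\alpha_0$ and $A_g(t)=Kt^p$ on $(0,T)$, where $K>0$ and $p=\alpha_1/(\alpha_1-\alpha_0)$.
\end{lemma}

\begin{proof}
Write $A=A_g$. Locally uniformly in $t>0$, the function $g^2B''(tg)$ is bounded by a multiple of $g$. So $A$ is twice continuously differentiable on $(0,\infty)$, and $H(t)=Y(g_t)=A'(t)-A(t)/t$ is continuously differentiable.

Fix $s\in(0,T)$. Regularity gives $\|\partial_tg_t\|_1\le t^{-1}(1+d^{-1}\int|x||\nabla g|)$, so $\|g_t-g_s\|_1=O(|t-s|)$ as $t\to s$. It also gives $\|g_t-g_s\|_\infty\to0$. Hence
\[
0\le D_B(g_s,g_t)\le D_B(g_s,g_t)+D_B(g_t,g_s)=\int\big(B'(g_s)-B'(g_t)\big)(g_s-g_t)=o(|t-s|).
\]
By (\ref{breg}), the function $t\mapsto Z(g_s,g_t)$ therefore has derivative $H'(s)$ at $t=s$. Since $S_B(g_s,g_t)$ is minimal there,
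\[
H'(s)\left(\frac{\alpha_0}{H(s)}-\frac{\alpha_1}{A'(s)}\right)=0 .
\]
The open set $\{s\in(0,T):H'(s)\ne0\}$ is non-empty, because $H>0$ and $H(0+)=0$. Let $I$ be one of its components. On $I$ we get $(\alpha_1-\alpha_0)sA'(s)=\alpha_1A(s)$. So $\alpha_1>\alpha_0$, and on $I$ we have $A(s)=Ks^p$ and $H'(s)=K(p-1)^2s^{p-2}$. By continuity, $H'$ would be non-zero at any endpoint of $I$ inside $(0,T)$, which is impossible for a component. Thus $I=(0,T)$.
\end{proof}

\begin{proposition}\label{fisher}
Let $B$ be smooth and let $\cM$ be a scale closed model of regular densities. Then $S_B$ is Fisher consistent on $\cM$ if and only if $\alpha_1>\alpha_0$ and $B$ is an LBF for $\cM$ with indices $(\alpha_0,\alpha_1,\alpha_1-\alpha_0)$.
\end{proposition}

\begin{proof}
Necessity follows from Lemma~\ref{first} with $T=\infty$ and condition (c) of Proposition~\ref{main}. Sufficiency follows from $S_B(g,f)-S_B(g,g)=\tD(g,f)-\tD(g,g)$.
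\end{proof}

Some regularity is needed. For the uniform densities $g_t=t1_{(0,1/t)}$ and $B(y)=y^2$ we have $S_B(g_s,g_t)=\alpha_0\log t-\alpha_1\log(2\min(s,t))$. This is Fisher consistent whenever $\alpha_1>\alpha_0$, whereas $B$ is an LBF only when $\alpha_1=2\alpha_0$.

In applications the scale parameter is often bounded below. The vertical line in our criterion is then replaced by a half-plane, so a single zero produces new divergences for a whole interval of exponents. We use Nyman's theorem \cite{Nym}: if $k\in L^1(0,\infty)$ has $0$ in its support and $\int_0^\infty k(v)e^{-\lambda v}dv\ne0$ whenever $\re\lambda\ge0$, then the right translates of $k$ span a dense subspace of $L^1(0,\infty)$.

\begin{proposition}\label{halfline}
Let $f_0$ be regular with maximum $m$, and let $0<T<\infty$. Let $\cM_T$ consist of all translates of $(f_0)_t$ for $0<t<T$, and fix indices of exponent $p$. There is a smooth LBF for $\cM_T$ which is not a multiple of $y^p$ on $[0,mT]$ if and only if $M_{f_0}$ has a zero with $\re z\ge p$.
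\end{proposition}

\begin{proof}
Write $M=M_{f_0}$ and $A=A_{f_0}$. Suppose $M(z)=0$ and $\re z\ge p$. Put $B(y)=y^p+\varepsilon\re y^z$ on $[0,mT]$, and continue $B$ by its second order Taylor polynomial at $mT$. Since $y^{z-p}$ is bounded on $(0,mT]$, this is a smooth standard Bregman function for small $\varepsilon>0$. It is not a multiple of $y^p$, as $z$ is not real. We have $A(t)=M(p)t^p$ for $t\le T$. Let $g$ and $f$ be translates of $(f_0)_s$ and $(f_0)_t$, with $s,t<T$. By (\ref{dil}), the constant in Lemma~\ref{identity} is $c=(t/s)^{1/q}$, which equals one if $f=g$. Since $cs=s^{1/p}t^{1/q}<T$, we have $X(cg)=A(cs)/s=c^pX(g)$. That lemma shows that $B$ is an LBF for $\cM_T$.

Conversely, suppose that $M$ has no such zero, and let $B$ be a smooth LBF for $\cM_T$. Lemma~\ref{first} gives $A(t)=Kt^p$ for $t<T$. By (\ref{bound}) and continuity, $b(u)=e^{-pu}B(e^u)$ is bounded for $u\le\log(mT)$. Put $w(v)=b(\log(mT)-v)-K/M(p)$ for $v\ge0$. Let $\mu$ be the image of $f_0^p\,dx$ under $\log(m/f_0)$. It is a finite measure on $[0,\infty)$ with $0$ in its support. Taking $t=Te^{-r}$ gives $\int w(r+v)\,\mu(dv)=0$ for all $r>0$.

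Let $k$ be the convolution of $\mu$ with the standard exponential density. Then $k>0$ on $(0,\infty)$, and $\int_0^\infty w(r+v)k(v)\,dv=0$ for all $r\ge0$. The Laplace transform of $k$ is $m^{-\lambda}M(p+\lambda)/(1+\lambda)$, which has no zero with $\re\lambda\ge0$. Nyman's theorem gives $w=0$.
\end{proof}

\subsection{Models With and Without Exceptional Exponents}\label{models}

It remains to locate the zeros of $M_{f_0}$. On the real line a weak convexity condition excludes them. The last step of the proof is the classical argument of Enestr\"om--Kakeya type for transforms of monotone functions; see \cite{Pol}.

\begin{proposition}\label{convex}
Let $f_0$ be a bounded density on $\R$ such that $f_0^{-\gamma}:\R\to(0,\infty]$ is convex for some $\gamma\ge1$. Then $M_{f_0}$ has no zero with $\re z>\gamma$. In particular, if $1/f_0$ is convex, the only LBFs for the location-scale model of $f_0$ are the powers.
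\end{proposition}

\begin{proof}
Let $W=f_0^{-\gamma}$ and $r_0=\inf W>0$. For $r>r_0$ let $\ell(r)$ be the length of the interval $\{W\le r\}$, which is finite because $f_0$ is integrable. The function $\ell$ is non-decreasing, and it is concave because $W$ is convex. Let $\ell'$ be its right derivative, and write $z/\gamma=a+i\tau$ with $a>1$. We have $M_{f_0}(z)=\int W^{-z/\gamma}$, and the substitution $r=r_0e^v$ gives
\[
r_0^{z/\gamma}M_{f_0}(z)=\ell(r_0+)+\int_0^\infty k(v)e^{-i\tau v}\,dv,\qquad k(v)=r_0\,e^{-(a-1)v}\,\ell'(r_0e^v).
\]
If $\tau=0$ or $k\equiv0$, the right side equals $r_0^{a}M_{f_0}(\gamma a)>0$. Otherwise we may assume $\tau>0$, by conjugation. The function $k$ is integrable, non-increasing, positive near zero, and strictly decreasing while it is positive. So
\[
\int_0^\infty k(v)\sin\tau v\,dv=\sum_{j\ge0}\int_0^{\pi/\tau}\Big[k\Big(v+\frac{2j\pi}{\tau}\Big)-k\Big(v+\frac{(2j+1)\pi}{\tau}\Big)\Big]\sin\tau v\,dv>0,
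\]
and $r_0^{z/\gamma}M_{f_0}(z)$ has a non-zero imaginary part.
\end{proof}

The case $\gamma=1$ covers every log-concave density on the line and every Student density, including the Cauchy. In $\R^d$, the standard normal density and the Student density $C(1+|x|^2)^{-\kappa}$, $\kappa>d/2$, have the generating functions
\[
(2\pi)^{d(1-z)/2}z^{-d/2}\qquad\text{and}\qquad C^z\pi^{d/2}\,\frac{\Gamma(\kappa z-d/2)}{\Gamma(\kappa z)},
\]
and neither has a zero. Proposition~\ref{fisher} thus has the following consequence. \textit{If $B$ is smooth and $S_B$ is Fisher consistent for the variance of a normal distribution with known mean, then $S_B$ is an LDPD criterion, up to a positive factor and an additive constant.}

We now give models for which the conclusion of \cite{RPKB1} fails. Throughout, $C$ is a normalizing constant.

\begin{example}[Truncated Pareto densities]
Let $p>1$, $R>1$ and $f_0(x)=Cx^{-1/p}$ on $[1,R]$. Then
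\[
M_{f_0}(z)=C^z\,\frac{R^{1-z/p}-1}{1-z/p},
\]
whose zeros are $p(1+2\pi ij/\log R)$ for integers $j\ne0$. The LBFs of exponent $p$ are exactly the standard Bregman functions $y^pb(\log y)$ in which $b$ has period $(\log R)/p$. So every exponent is exceptional for some model. Since $f_0^{-p}$ is convex, the bound in Proposition~\ref{convex} is sharp for every $\gamma>1$.
\end{example}

\begin{example}[Log-concave densities in higher dimensions]
Let $f_0(x)=Ce^{-|x|}$ on the unit disc of $\R^2$, and zero outside it. Then
\[
M_{f_0}(z)=2\pi C^zz^{-2}e^{-z}(e^z-1-z).
\]
The entire function $e^z-1-z$ has order one and is not a polynomial times an exponential. By Hadamard's theorem it has infinitely many zeros. They satisfy $\re z=\log|1+z|$, so there are arbitrarily large exceptional exponents. The generating function of a product density is the product of the generating functions. Adding independent normal coordinates therefore gives log-concave examples in every dimension $d\ge2$.
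\end{example}

\begin{example}[Normal mixtures]
Let $f_0(x)=\frac13\phi(x)+\frac23\sigma^{-1}\phi(x/\sigma)$ with $\sigma>1$. This density is regular, symmetric and unimodal. If $N$ is standard normal and $\re\lambda>0$, then
\[
M_{f_0}\Big(1+\frac{\lambda}{\log\sigma}\Big)=\frac13\,\mathbb{E}\exp\Big(\lambda\,\frac{\log f_0(N)}{\log\sigma}\Big)+\frac23\,\mathbb{E}\exp\Big(\lambda\,\frac{\log f_0(\sigma N)}{\log\sigma}\Big).
\]
As $\sigma\to\infty$, almost surely $f_0(N)\to\frac13\phi(N)$ and $\sigma f_0(\sigma N)\to\frac23\phi(N)$. Both exponentials are bounded by one in modulus, since $f_0\le1$. So the right side converges boundedly, and hence locally uniformly, to $\frac13+\frac23e^{-\lambda}$. By Hurwitz's theorem, for all large $\sigma$ the function $M_{f_0}$ has a zero at
\[
z=1+\frac{\log2+i\pi+o(1)}{\log\sigma}.
\]
\end{example}

\begin{example}[The zeta function]
Let $f_0(x)=Cx^{-3/2}$ on $\bigcup_{j\ge1}[2j-1,2j)$, and put $s=3z/2-1$, so that $\re z>1$ means $\re s>1/2$. Then
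\[
M_{f_0}(z)=\frac{C^z}{s}\sum_{j\ge1}\big[(2j-1)^{-s}-(2j)^{-s}\big]=\frac{C^z}{s}\,(1-2^{1-s})\,\zeta(s).
\]
The non-real zeros of $1-2^{1-s}$ make $p=4/3$ exceptional. There is no other exceptional exponent if and only if the Riemann hypothesis holds. This is a variant of Salem's criterion \cite{Sal}, and it indicates that listing the exceptional exponents can be hard even for an explicit density.
\end{example}

In the sense of Baire category, it is the models without exceptional exponents that are rare. Let $\mathcal{C}$ be the set of continuous densities on $\R^d$ which tend to zero at infinity. It is a complete metric space under $\|f\|=\|f\|_1+\|f\|_\infty$.

\begin{proposition}\label{generic}
The densities $f_0\in\mathcal{C}$ whose exceptional exponents are dense in $(1,\infty)$ form a dense $G_\delta$ subset of $\mathcal{C}$.
\end{proposition}

\begin{proof}
For a non-empty open interval $I\subset(1,\infty)$ with rational endpoints, let $G_I$ be the set of $f\in\cL$ such that $M_f$ has a zero with real part in $I$. By Baire's theorem it suffices to show that $G_I\cap\mathcal{C}$ is open and dense in $\mathcal{C}$.

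For $u,v\ge0$ we have $|u^z-v^z|\le|z|\max(u,v)^{\re z-1}|u-v|$. So if uniformly bounded densities converge in $L^1$, their generating functions converge locally uniformly. By Hurwitz's theorem, such a sequence is eventually in $G_I$ whenever its limit is. This proves openness.

Now take $f\in\mathcal{C}$, $\eta>0$ and $p\in I$. Rounding $f$ down to a fine grid of values and normalizing, we get a density $h_0$ with finitely many values and $\|h_0-f\|<\eta$. For $r>1$ put $\omega=1/(1+r^p)$ and $c=1/(\omega r+1-\omega)$. Split each set $\{h_0=a\}$, $a>0$, into two parts carrying the fractions $\omega$ and $1-\omega$ of its measure. Let $h=crh_0$ on the first parts and $h=ch_0$ elsewhere. Then $h\in\cL$ and
\[
M_h(z)=M_{h_0}(z)\,c^z\,\omega\,(r^z+r^p).
\]
This vanishes at $z=p+i\pi/\log r$, so $h\in G_I$. For $r$ close to one, $\|h-f\|<2\eta$.

Finally, let $\rho_n$ be standard mollifiers. The densities $h*\rho_n$ lie in $\mathcal{C}$, are uniformly bounded and converge to $h$ in $L^1$, so they are eventually in $G_I$. Also $\|h*\rho_n-f\|\le\|h-f\|+\|f*\rho_n-f\|<3\eta$ for large $n$.
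\end{proof}

\section{Conclusions}\label{sec3}

Condition (e) of Proposition~\ref{main} lists all logarithmic Bregman functions of any scale closed model of bounded densities. For a location-scale model, the LDPD and its multiples are the only logarithmic Bregman divergences exactly when $\int f_0^{\,z}$ has no zero in $\re z>1$. This holds for the normal, Student and univariate log-concave models. For the regular ones among them, no smooth generator other than a power is even Fisher consistent, which strengthens the uniqueness theorem of \cite{RPKB1}. For a generic base density, however, and already for some normal mixtures, there are further divergences. They identify the true density whenever it belongs to the model, but they depend on the unit of measurement and take negative values at some densities outside the model. We have not examined whether their estimators offer any gain in efficiency or robustness over those of the LDPD.

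\end{document}
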